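# On the solution existence of implicit quasivariational inequalities without local convexity

Claude

*Autonomous unpublished manuscript*

We prove a solution existence theorem for implicit quasivariational inequalities in an arbitrary Hausdorff topological vector space. Neither local convexity nor metrizability is assumed. The constraint multifunction is lower semicontinuous with convex values and closed graph, and the operator may be discontinuous. The data satisfy joint closedness, convexity–concavity and, on noncompact sets, coercivity conditions of the type used by Kien, Wong and Yao in normed spaces. The proof rests on a parametric form of the Brouwer theorem, which we obtain by filling mod 2 cycles with midpoints. The same tool removes local convexity from the Himmelberg fixed-point theorem and from the Shafer–Sonnenschein equilibrium theorem. These results contain Cauty's solution of the Schauder problem, which is not used in the proofs.

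**Keywords:** Implicit quasivariational inequality, non-locally convex space, lower semicontinuity, fixed point, generalized game.

**Mathematics Subject Classification 2020:** 47J20, 49J53, 47H10, 46A16.

## 1 INTRODUCTION

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $K\subset X$ is nonempty and convex, and $C\subset Y$ is nonempty. Given multifunctions $\Gamma:K\to2^K$, $\Phi:K\to2^C$ and a function $\psi:K\times C\times K\to\mathbb R$, we look for $(\hat x,\hat z)\in K\times C$ with

$$\hat x\in\Gamma(\hat x),\quad \hat z\in\Phi(\hat x),\quad \psi(\hat x,\hat z,y)\le0\quad\forall y\in\Gamma(\hat x).\tag{1}$$

This is the implicit quasivariational inequality $IQVI(K,\Gamma,\Phi,\psi)$.

Cubiotti and Yao studied (1) with discontinuous $\Phi$, first in finite dimensions [6] and then in Banach spaces [7]. Kien, Wong and Yao [17, Theorem 3.3] treated normed spaces and dispensed with interior points of the sets $\Gamma(x)$. They enlarge $\Gamma(x)$ by a small ball, intersect with a finite-dimensional subspace, and pass to the limit. This scheme depends on the convexity of balls.

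For constant $\Gamma$ no such property of the space is needed, since the Ky Fan inequality [11] holds in every Hausdorff topological vector space. For moving constraints, the usual theorems rely on one of the following:

- local convexity or continuous selections [1], [14];
- admissibility in the sense of Klee [18], [19], which fails in some spaces [2];
- open lower sections of $\Gamma$ [8], which excludes every nonconstant single-valued $\Gamma$.

The obstacle is serious. If $K$ is compact, $\psi=0$ and $\Gamma$ is a continuous single-valued map, then (1) is Schauder's fixed-point problem, Problem 54 of the Scottish Book.

That problem was solved by Cauty. His first argument [3] (see also [9]) was later reported to contain a gap. In [4] he replaced continuous approximations by chain maps and proved a fixed-point theorem for compact upper semicontinuous multifunctions with acyclic values on metrizable convex sets. For single-valued maps without metrizability, see [5]. When $K$ is compact and metrizable, the solvability of (1) can be deduced from [4]. In the setting of [17], however, the sets $\Gamma(x)$ may be unbounded and no compact multifunction is given.

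Our purpose is to solve (1) in every Hausdorff topological vector space, under hypotheses modelled on those of [17] (Theorem 3.2). They are implied by the hypotheses of [17], except that we require concavity of $\psi(x,z,\cdot)$ on $K$ rather than on $\Gamma(x)$. Instead of enlarging $\Gamma(x)$, we evaluate $\Gamma$ at an auxiliary point $q$ of a polytope. Theorem 3.1 shows that $q$ can be kept close to $x$, although no continuous choice of $q$ is assumed to exist. We also obtain the theorems of Himmelberg [13] and of Shafer and Sonnenschein [21] without local convexity or metrizability.

The idea of approximating by chain maps is Cauty's, and Proposition 2.3 below is a mod 2 statement of the kind established in [4]. Our short proof of it, through Proposition 2.2, appears to be new.

Section 2 contains the notation and the approximation results. The existence theorems and an example are in Section 3.

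## 2 PRELIMINARIES

We write $\operatorname{co}A$ for the convex hull of $A$. A *polytope* is the convex hull of a nonempty finite set. A set is *finite-dimensional* if its linear span is; such a span carries its Euclidean topology. A multifunction $\Gamma$ is *lower semicontinuous* (l.s.c.) if $\{x:\Gamma(x)\cap V\ne\emptyset\}$ is open for each open $V$. It is *upper semicontinuous* if $\{x:\Gamma(x)\subset V\}$ is open for each open $V$.

Let $\mathcal P$ be the set of continuous functions $p:X\to[0,\infty)$ such that

$$p(0)=0,\qquad p(x+y)\le p(x)+p(y),\qquad p(\lambda x)\le p(x)\quad(|\lambda|\le1).$$

Each neighborhood of $0$ contains a set $\{p<1\}$ with $p\in\mathcal P$ (see [15, Chapter 2]). The set $\mathcal P$ is closed under sums and positive multiples, so it is directed by the pointwise order. If $(u_p)$ is a net indexed by a tail of $\mathcal P$ and the numbers $p(u_p)$ are bounded, then $u_p\to0$.

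Put $d_p(x,A)=\inf_{a\in A}p(x-a)$. An *$\epsilon$-net* of $A$ is a finite set $F\subset A$ with $d_p(a,F)<\epsilon$ for all $a\in A$. If $B$ is convex and $y\in\operatorname{co}\{y_0,\dots,y_k\}$, then

$$d_p(y,B)\le d_p(y_0,B)+\dots+d_p(y_k,B).\tag{2}$$

Thus convex combinations preserve approximate feasibility as long as the number of terms is bounded in advance. This gives the following variant of a standard selection argument.

**PROPOSITION 2.1** *Let $\Gamma:K\to2^K$ be l.s.c. with convex values. Let $S\subset K$ be compact and finite-dimensional, let $Z\subset S$ be closed, and let $E\subset K$. Let $G:S\to2^K$ be such that $\{x\in S:y\in G(x)\}$ is open in $S$ for each $y$. Assume that*

$$\Gamma(x)\cap E\ne\emptyset\quad(x\in S),\qquad \Gamma(x)\cap E\cap G(x)\ne\emptyset\quad(x\in Z).$$

*Then for all $p\in\mathcal P$ and $\eta>0$ there is a continuous map $g$ from $S$ into the convex hull of a finite subset of $E$ such that*

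$$d_p(g(x),\Gamma(x))<\eta\quad(x\in S),\qquad g(x)\in\operatorname{co}G(x)\quad(x\in Z).$$

*Proof* Let $n$ be the dimension of the span of $S$. For $u\in S$ choose $y_u\in\Gamma(u)\cap E$, with $y_u\in G(u)$ if $u\in Z$. Take an open neighborhood $N_u$ of $u$ in $S$ on which $d_p(y_u,\Gamma(x))<\eta/(n+1)$. Shrink it so that $y_u\in G(x)$ on $N_u$ if $u\in Z$, and so that $N_u\cap Z=\emptyset$ if $u\notin Z$.

Since $S$ has covering dimension at most $n$, there is a finite partition of unity $(\lambda_i)$, with $\lambda_i$ vanishing outside some $N_{u_i}$, such that at most $n+1$ functions are nonzero at each point. By (2), the map $g=\sum_i\lambda_iy_{u_i}$ has the required properties. $\square$

From now on, all chains, homology and cohomology have coefficients in $\mathbb Z_2$. We denote by $\mathsf C_*(L)$ the simplicial chains of a complex $L$, and by $\mathsf S_*(A)$ the singular chains of a space $A$. The *support* of a singular chain is the union of the images of its simplices. A chain map is *augmented* if it preserves the sum of the coefficients of $0$-chains.

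Besides textbook facts [12], we use the following theorem of Thom [22]: *every class in $H_k(A)$ has the form $f_*[\Sigma]$, where $\Sigma$ is a closed smooth $k$-manifold and $f:\Sigma\to A$ is continuous.*

The unordered pairs of points of a circle form a Möbius band. Consequently, a closed curve bounds mod 2 in the set of midpoints of its chords. The next proposition extends this classical observation by the deleted-square method used for theorems of Borsuk–Ulam type. Its point is that only combinations of two points occur, whatever the dimension of the cycle.

**PROPOSITION 2.2** *Let $A\subset B\subset X$, let $\phi:A\to\mathbb R^d$ be continuous with $d\ge1$, and let $\rho>0$. Assume that $(a+a')/2\in B$ whenever $a,a'\in A$ and $\|\phi(a)-\phi(a')\|_\infty<\rho$. Then the inclusion induces the zero map $H_k(A)\to H_k(B)$ for every $k>d$.*

*Proof* Suppose not. By Thom's theorem there are a closed connected smooth $k$-manifold $\Sigma$, a continuous map $f:\Sigma\to A$ and a class $\omega\in H^k(B)$ with $f^*\omega\ne0$.

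Give $\Sigma$ a Riemannian metric. Choose $t>0$ such that $2t$ is less than the injectivity radius and

$$\|\phi f(u)-\phi f(v)\|_\infty<\rho\quad\text{whenever }\operatorname{dist}(u,v)\le2t.$$

Let $W$ be the space of unordered pairs $\{u,v\}$ with $\operatorname{dist}(u,v)\ge2t$. It is a compact $2k$-manifold. Its boundary consists of the pairs $\{\exp_x(te),\exp_x(-te)\}$, where $e$ is a unit tangent vector at $x$. Thus $\partial W$ is the projective tangent bundle of $\Sigma$. Denote its projection by $\pi$.

Let $w\in H^1(W)$ be the class of the double cover by ordered pairs. On each fiber of $\pi$ this cover is $S^{k-1}\to\mathbb RP^{k-1}$. The Leray–Hirsch theorem therefore gives

$$\big\langle w^{k-1}\smile\pi^*f^*\omega,\ [\partial W]\big\rangle=1.\tag{3}$$

Cover $W$ by the open sets

$$W_1=\big\{\{u,v\}:\phi f(u)\ne\phi f(v)\big\},\qquad W_2=\big\{\{u,v\}:\|\phi f(u)-\phi f(v)\|_\infty<\rho\big\}.$$

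Normalizing $\phi f(u)-\phi f(v)$ gives an equivariant map from the double cover of $W_1$ to $S^{d-1}$. Hence $w|_{W_1}$ is pulled back from $\mathbb RP^{d-1}$. Since $k-1\ge d$, the class $w^{k-1}$ vanishes on $W_1$, and so it lifts to a class $\bar w\in H^{k-1}(W,W_1)$.

The set $W_2$ contains $\partial W$, and $\mu(\{u,v\})=(f(u)+f(v))/2$ defines a continuous map $\mu:W_2\to B$. Letting $t$ decrease to $0$ in the description of $\partial W$ shows that $\mu|_{\partial W}$ is homotopic in $B$ to $f\pi$.

By excision, the class

$$\bar w|_{W_2}\smile\mu^*\omega\in H^{2k-1}(W_2,W_1\cap W_2)$$

extends to a class in $H^{2k-1}(W,W_1)$. The image of this extension in $H^{2k-1}(W)$ restricts on $\partial W$ to $w^{k-1}\smile\pi^*f^*\omega$. But $[\partial W]$ is zero in $H_{2k-1}(W)$. This contradicts (3). $\square$

We now realize all simplices of a fine complex by small chains. Affine simplices are small only up to a fixed dimension, so we arrange that the higher ones are not needed. The induction below is a version of the "ghost lemma" of homological algebra (cf. [16]).

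**PROPOSITION 2.3** *Let $A\subset X$ be nonempty and compact, $p\in\mathcal P$ and $\epsilon>0$. There exist $\delta\in(0,\epsilon/7]$ and a $\delta$-net $F$ of $A$ with the following property. Let $L$ be the simplicial complex of nonempty sets $\tau\subset F$ such that $p(a-a')<7\delta$ for all $a,a'\in\tau$. Then there is an augmented chain map $\zeta:\mathsf C_*(L)\to\mathsf S_*(\operatorname{co}F)$ such that*

$$p(q-a)<5\epsilon\quad\text{for all }\tau\in L,\ a\in\tau,\ q\in\operatorname{supp}\zeta\tau.\tag{4}$$

*Proof* Choose an $\epsilon$-net $\{c_1,\dots,c_n\}$ of $A$ and put $\rho_r=6^{r-n}\epsilon$ for $0\le r\le n$. Choose next a $\rho_0$-net $\{b_1,\dots,b_d\}$ of $A$ and put

$$m=d+2n,\qquad\delta=\rho_0/(7m).$$

Let $F$ be a $\delta$-net of $A$ and let $Q=\operatorname{co}F$. For nonempty $\alpha\subset\{1,\dots,n\}$ define

$$A_\alpha=\{a\in A:p(a-c_i)<2\epsilon\ \ \forall i\in\alpha\},\qquad U^r_\alpha=\{x\in Q:d_p(x,A_\alpha)<\rho_r\}.$$

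We first show that

$$H_k(U_\alpha^r)\to H_k(U_\alpha^{r+1})\ \text{ is zero for }k>d,\ 0\le r<n.\tag{5}$$

Put $\phi(x)=(p(x-b_1),\dots,p(x-b_d))$. Let $x,x'\in U^r_\alpha$ satisfy $\|\phi(x)-\phi(x')\|_\infty<\rho_r$. For some $l$ we have $p(x-b_l)<2\rho_r$. Then $p(x'-b_l)<3\rho_r$, so $p(x-x')<5\rho_r$. Hence $(x+x')/2$ is at distance less than $6\rho_r=\rho_{r+1}$ from $A_\alpha$. Proposition 2.2 now gives (5).

For $\tau\in L$ put

$$\alpha(\tau)=\{i:p(a-c_i)<2\epsilon\ \ \forall a\in\tau\}.$$

This set is nonempty because $7\delta\le\epsilon$. Moreover, $\tau\subset A_{\alpha(\tau)}$, and $\alpha(\tau')\supset\alpha(\tau)$ for each face $\tau'$ of $\tau$.

Let $L^{(m)}$ be the $m$-skeleton of $L$. We construct augmented chain maps $\zeta_r:\mathsf C_*(L^{(m)})\to\mathsf S_*(Q)$, $0\le r\le n$, such that

(a) $\operatorname{supp}\zeta_r\tau\subset U^r_{\alpha(\tau)}$ for all $\tau$;

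(b) $\zeta_r\tau=0$ whenever $|\alpha(\tau)|>n-r$ and $\dim\tau\ge d+2r$.

Order $F$, and let $\zeta_0\tau$ be the affine simplex with the ordered vertices of $\tau$. By (2), its points are at distance less than $7m\delta=\rho_0$ from its first vertex. So (a) holds for $r=0$, while (b) is vacuous.

Suppose that $\zeta_r$ is given, $r<n$, and put $e=d+2r$. Fix $\alpha$ with $|\alpha|=n-r$. Let $V_k$ be the span of the $k$-simplices of $L^{(m)}$ with $\alpha(\tau)=\alpha$. For $c\in V_k$, let $\partial'c$ be the component of $\partial c$ in $V_{k-1}$. Then $(V_*,\partial')$ is a chain complex, namely the quotient of the subcomplex given by $\alpha(\tau)\supset\alpha$ by the subcomplex given by $\alpha(\tau)\supsetneq\alpha$. By (b),

$$\partial\zeta_rc=\zeta_r\partial'c\qquad(c\in V_k,\ k\ge e+1).\tag{6}$$

Write $V_k=B_k\oplus N_k\oplus E_k$, where $B_k$ is the space of $\partial'$-boundaries and $B_k\oplus N_k$ is the space of $\partial'$-cycles. Then $\partial':E_{k+1}\to B_k$ is bijective. For $k\ge e+1$ define a linear map $s:V_k\to\mathsf S_{k+1}(U_\alpha^{r+1})$ by requiring

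$$s(\partial'c)=\zeta_rc\quad(c\in E_{k+1}),\qquad \partial sc=\zeta_rc\quad(c\in N_k),\qquad sc=0\quad(c\in E_k).$$

The middle requirement can be met on a basis of $N_k$. Indeed, $\zeta_rc$ is a cycle in $U_\alpha^r$ by (a) and (6), and it bounds in $U_\alpha^{r+1}$ by (5). Checking the three summands with the help of (6), we obtain

$$\partial s+s\partial'=\zeta_r\quad\text{on }V_k,\ k\ge e+2.\tag{7}$$

Do this for every $\alpha$ with $|\alpha|=n-r$. Put $s=0$ on all remaining simplices, including those of dimension at most $e$, and set

$$\zeta_{r+1}=\zeta_r+\partial s+s\partial.$$

This is a chain map which agrees with $\zeta_r$ in degree $0$. It satisfies (a), because $U^{r+1}_{\alpha(\tau')}\subset U^{r+1}_{\alpha(\tau)}$ for each face $\tau'$ of $\tau$. It agrees with $\zeta_r$ on simplices with $|\alpha(\tau)|>n-r$. On each $V_k$ we have $s\partial=s\partial'$, so (7) gives (b). This completes the induction.

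By (b), $\zeta_n$ vanishes in degree $m$. Extending it by zero in higher degrees therefore gives an augmented chain map $\zeta$ on all of $\mathsf C_*(L)$. Any two points of $A_{\alpha(\tau)}$ are at distance less than $4\epsilon$, and $\rho_n=\epsilon$. Hence (a) implies (4). $\square$

## 3 EXISTENCE RESULTS

We begin with a statement about finite-dimensional problems. It is essential that the polytope $Q$ is chosen before $D$ and $h$.

**THEOREM 3.1** *Let $A\subset X$ be nonempty and compact, and let $p\in\mathcal P$. There exist a polytope $Q\subset\operatorname{co}A$ and $\delta\in(0,1)$ with the following property. For every polytope $D\subset X$ and every continuous map $h:D\times Q\to D$, there is $(x,q)\in D\times Q$ such that $x=h(x,q)$ and*

$$d_p(x,A)\ge\delta\quad\text{or}\quad p(x-q)\le1.\tag{8}$$

*Proof* Take $\delta,F,L,\zeta$ from Proposition 2.3 with $\epsilon=1/6$, and put $Q=\operatorname{co}F$. Given $D$ and $h$, let $R$ be the compact set of pairs in $D\times Q$ satisfying (8). Fix a norm on the span of $D$. If the assertion fails, there is $\kappa>0$ such that

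$$\|h(x,q)-x\|\ge\kappa\qquad\forall(x,q)\in R.\tag{9}$$

Let $P$ be a triangulation of $D$ whose simplices have norm diameter less than $\kappa/2$ and $p$-diameter less than $\delta$.

Let $P_0$ consist of the simplices that meet $\{x:d_p(x,A)<\delta\}$, together with their faces. For each vertex $v$ of $P_0$ choose $a(v)\in F$ with $p(v-a(v))<3\delta$. This defines a simplicial map $a:P_0\to L$. Since $Q$ is acyclic, $\zeta a_\#$ extends, by induction on the dimension, to an augmented chain map $\xi:\mathsf C_*(P)\to\mathsf S_*(Q)$. We have

$$\sigma\times\operatorname{supp}\xi\tau\subset R\quad\text{for each }\sigma\in P\text{ and each face }\tau\text{ of }\sigma.\tag{10}$$

Indeed, if $x\in\sigma$ and $d_p(x,A)<\delta$, then $\sigma\in P_0$. For $q\in\operatorname{supp}\xi\tau$, (4) then gives $p(x-q)<\delta+3\delta+5\epsilon<1$.

Order the vertices of $P$ and regard its simplices as affine singular simplices. Define

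$$\Lambda[v_0,\dots,v_k]=\sum_{i=0}^k h_\#\big([v_0,\dots,v_i]\times\xi[v_i,\dots,v_k]\big).$$

This is the composition of the Alexander–Whitney diagonal, the map $\xi$ in the second factor, the cross product and $h_\#$. Hence $\Lambda:\mathsf C_*(P)\to\mathsf S_*(D)$ is an augmented chain map. By (10), each point of $\operatorname{supp}\Lambda\sigma$ has the form $h(x,q)$ with $x\in\sigma$ and $(x,q)\in R$.

For $y\in D$ let $\ell(y)$ be a vertex of $P$ at which $y$ has its largest barycentric coordinate. Then $\|y-\ell(y)\|<\kappa/2$. Call a singular simplex *small* if every barycentric coordinate varies on it by less than $1/(\dim D+1)$. The labels of the vertices of a small simplex all have positive coordinates at its first vertex, so they span a simplex of $P$. Thus $\ell$ induces an augmented chain map $\ell_\#$ from the small singular chains to $\mathsf C_*(P)$, a simplex with repeated labels being sent to zero.

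Let $\operatorname{sd}$ denote barycentric subdivision. For $j$ large, all the chains $\operatorname{sd}^j\Lambda\sigma$ consist of small simplices. We obtain an augmented chain map

$$\Theta=\ell_\#\operatorname{sd}^j\Lambda:\mathsf C_*(P)\to\mathsf C_*(P).$$

Since $P$ is acyclic, the Hopf trace formula gives $\sum_k\operatorname{tr}\Theta_k=1$ in $\mathbb Z_2$. So some simplex $\sigma$ occurs in $\Theta\sigma$. A vertex $v$ of $\sigma$ is then equal to $\ell(h(x,q))$ for some $(x,q)\in R$ with $x\in\sigma$. It follows that

$$\|h(x,q)-x\|\le\|h(x,q)-v\|+\|v-x\|<\kappa,$$

which contradicts (9). $\square$

We can now prove the main result. Put $M=\{x\in K:x\in\Gamma(x)\}$.

**THEOREM 3.2** *Let $X,Y$ be Hausdorff topological vector spaces, let $K\subset X$ be convex and let $C\subset Y$. Let $K_1,K_2$ be nonempty compact subsets of $K$, with $K_1$ finite-dimensional. Assume that:*

*(i) $\Gamma$ is l.s.c., has nonempty convex values, and has closed graph in $K\times K$;*

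*(ii) $\Gamma(x)\cap K_1\ne\emptyset$ for $x\in K\setminus K_2$;*

*(iii) $\Phi(x)$ is nonempty for $x\in K$, and compact and convex for $x\in M$;*

*(iv) $\{(x,y)\in K\times K:\inf_{z\in\Phi(x)}\psi(x,z,y)\le0\}$ is closed in $K\times K$;*

*(v) $\psi(x,z,x)\le0$ for $x\in K$, $z\in\Phi(x)$;*

*(vi) $\psi(x,z,\cdot)$ is concave on $K$ for $x\in K$, $z\in\Phi(x)$;*

*(vii) $\psi(x,\cdot,y)$ is lower semicontinuous and convex on $\Phi(x)$ for $x\in M$, $y\in\Gamma(x)$;*

*(viii) there is a set $O\supset M$, open in $K$, such that*

$$\sup_{y\in\Gamma(x)\cap K_1}\ \inf_{z\in\Phi(x)}\psi(x,z,y)>0\qquad\forall x\in O\setminus K_2.$$

*Then $IQVI(K,\Gamma,\Phi,\psi)$ has a solution in $K_2\times C$. In particular, if $K$ is compact, then (i) and (iii)–(vii) suffice.*

*Proof* The last assertion follows by taking $K_2=K$. Define

$$G(x)=\Big\{y\in K:\inf_{z\in\Phi(x)}\psi(x,z,y)>0\Big\}.$$

By (iv)–(vi), $G$ has open graph and convex values, and $x\notin G(x)$ for every $x\in K$. We shall derive a contradiction from the assumption

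$$\Gamma(x)\cap G(x)\ne\emptyset\qquad\forall x\in M.\tag{11}$$

The set $A=K_2\cup\operatorname{co}K_1$ is a compact subset of $K$, and so is $M\cap A$. Let $a\in M\cap A$. By (11), the openness of the graph of $G$ and the lower semicontinuity of $\Gamma$, there is an open subset $B$ of $K$ such that $B\subset G(x)$ and $\Gamma(x)\cap B\ne\emptyset$ for all $x$ near $a$.

By compactness we find $a_l\in M\cap A$, $p_l\in\mathcal P$ and $B_l\subset K$, $1\le l\le r$, with the following two properties. First, the open set

$$N=\bigcup_{l=1}^r\{x\in K:p_l(x-a_l)<1\}$$

contains $M\cap A$. Second, with $Z_l=\{x\in K:p_l(x-a_l)\le3\}$, we have

$$x\in O,\qquad B_l\subset G(x),\qquad\Gamma(x)\cap B_l\ne\emptyset\qquad\forall x\in Z_l.\tag{12}$$

We allow $r=0$ if $M\cap A$ is empty.

Put $b_l(x)=\max\{0,2-p_l(x-a_l)\}$ for $l\ge1$ and $b_0=\max\{0,1-\sum_{l\ge1}b_l\}$. Dividing these functions by their sum gives a continuous partition of unity $\beta_0,\dots,\beta_r$ on $K$, with $\beta_0=0$ on $N$.

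**LEMMA 3.1** *Assume (11). For each $p\in\mathcal P$ with $p\ge p_1+\dots+p_r$ there are $x_p\in K\setminus N$ and $q_p\in K$ such that*

$$d_p(x_p,A)<1,\qquad p(x_p-q_p)\le1.$$

*Moreover, $x_p$ is a convex combination of points $v_{p,0},\dots,v_{p,r}$ with $d_p(v_{p,l},\Gamma(q_p))<1$ and, possibly, of one further point $y_p\in\operatorname{co}K_1$ with $d_p(y_p,\Gamma(x_p))<1$.*

*Proof* Let $Q\subset K$ and $\delta$ be given by Theorem 3.1 for $A$ and $p$. Apply Proposition 2.1 with $S=Q$ and $E=K$. For $l=0$ take $Z=\emptyset$. For $l\ge1$ take $Z=Q\cap Z_l$ and the constant multifunction $B_l$. We obtain continuous maps $g_0,\dots,g_r$ from $Q$ into a polytope $D_1\subset K$ such that

$$d_p(g_l(q),\Gamma(q))<1\quad(q\in Q,\ l\ge0),\qquad g_l(Q\cap Z_l)\subset\operatorname{co}B_l\quad(l\ge1).\tag{13}$$

The set

$$S=\{x\in\operatorname{co}(D_1\cup K_1):d_p(x,A)\ge\delta/2\}$$

is compact, finite-dimensional and disjoint from $K_2$. Put $Z=S\cap\bigcup_lZ_l$. By (ii), (viii) and (12), Proposition 2.1 applies with $E=K_1$ and the multifunction $G$. It gives a finite set $E_0\subset K_1$ and a continuous map $g:S\to\operatorname{co}E_0$ such that

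$$d_p(g(x),\Gamma(x))<1\quad(x\in S),\qquad g(x)\in G(x)\quad(x\in Z).\tag{14}$$

Let $D=\operatorname{co}(D_1\cup E_0)$. Choose a continuous function $\theta:D\to[0,1]$ equal to $0$ where $d_p(x,A)\le\delta/2$ and to $1$ where $d_p(x,A)\ge\delta$. Define a continuous map $h:D\times Q\to D$ by

$$h(x,q)=(1-\theta(x))\sum_{l=0}^r\beta_l(x)g_l(q)+\theta(x)g(x),$$

the last term being omitted when $\theta(x)=0$. Let $(x_p,q_p)$ be the pair provided by Theorem 3.1.

If $d_p(x_p,A)\ge\delta$, then $x_p=g(x_p)\in\operatorname{co}K_1\subset A$, which is impossible. So $d_p(x_p,A)<\delta<1$, and (8) gives $p(x_p-q_p)\le1$.

Suppose that $x_p\in N$. Then $\beta_0(x_p)=0$. Whenever $\beta_l(x_p)>0$, we have $p_l(x_p-a_l)<2$, so both $x_p$ and $q_p$ lie in $Z_l$. By (12) and (13), $g_l(q_p)\in G(x_p)$. If $\theta(x_p)>0$, then $x_p\in Z$, and $g(x_p)\in G(x_p)$ by (14). Hence $x_p=h(x_p,q_p)\in G(x_p)$, which is impossible. Thus $x_p\notin N$.

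It remains to put $v_{p,l}=g_l(q_p)$ and, if $\theta(x_p)>0$, $y_p=g(x_p)$. The lemma is proved.

**LEMMA 3.2** *There exists $\hat x\in M$ with $\Gamma(\hat x)\cap G(\hat x)=\emptyset$.*

*Proof* Otherwise (11) holds, and Lemma 3.1 provides nets indexed by a tail of $\mathcal P$. Since $A$ is compact, we may pass to a subnet along which $x_p$ and $q_p$ converge to the same point $\bar x\in A\setminus N$. Passing to a further subnet, we may assume that either $y_p$ is always absent, or it is always present and converges to some $\bar y\in\operatorname{co}K_1$. In the second case $\bar y\in\Gamma(\bar x)$, because the graph of $\Gamma$ is closed.

Fix $p'\in\mathcal P$. For each $l$ we have $d_{p'}(v_{p,l},\Gamma(q_p))<1/j$ as soon as $p\ge jp'$, so these distances tend to zero. In the second case, lower semicontinuity also gives

$$d_{p'}(y_p,\Gamma(q_p))\le p'(y_p-\bar y)+d_{p'}(\bar y,\Gamma(q_p))\to0.$$

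The number $r$ does not depend on $p$. Hence (2) yields $d_{p'}(x_p,\Gamma(q_p))\to0$. As $p'$ is arbitrary, every neighborhood of $(\bar x,\bar x)$ meets the graph of $\Gamma$. Therefore $\bar x\in M\cap A\subset N$, a contradiction. The lemma is proved.

We now finish the proof of the theorem. By (viii), the point $\hat x$ of Lemma 3.2 lies in $K_2$. Fan's minimax theorem [10] states that $\min\sup=\sup\min$ for a real function which is convex and lower semicontinuous on a compact convex set in the minimized variable, and concave on a convex set in the other. By (iii), (vi) and (vii),

$$\min_{z\in\Phi(\hat x)}\ \sup_{y\in\Gamma(\hat x)}\psi(\hat x,z,y)=\sup_{y\in\Gamma(\hat x)}\ \min_{z\in\Phi(\hat x)}\psi(\hat x,z,y)\le0.$$

Any minimizer $\hat z$ on the left gives a solution $(\hat x,\hat z)$ of (1). $\square$

In Banach spaces one can apply a fixed-point theorem to a continuous selection of $\Gamma$. The following example shows that, under (i), there may be no such selection, even when $K$ is compact and metrizable. It uses the needle construction of Roberts [20].

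**Example 3.1** Let $X=L^0[0,1]$, with the complete metric given by $p(x)=\mathbb E\min\{|x|,1\}$. Let $I$ be the set of constant functions with values in $[0,1]$.

For $j\ge1$ put $\xi_j(\omega)=\min\{4^{-j}/\omega,c_j\}$, where $c_j$ is chosen so that $\mathbb E\xi_j=1$. Take independent copies $e_1,\dots,e_n$ of $\xi_j$, with $n\ge2j+2$ even and so large that their average $u_j$ satisfies $p(u_j-1)<1/j$. They span a simplex $\Delta_j$ of odd dimension $n-1$.

We have $\mathbb P(\xi_j>t)\le4^{-j}/t$. So a convex combination $\sum\lambda_ie_i$ differs from $\sum\min\{\lambda_ie_i,1\}$ with probability at most $4^{-j}$. The latter sum has mean in $[0,1]$ and variance at most

$$\sum_i\int_0^12t\,\mathbb P(\lambda_ie_i>t)\,dt\le2\cdot4^{-j}.$$

Hence $d_p(x,I)\le2^{1-j}$ on $\Delta_j$. These bounds are summable. By (2), the closed convex hull $K$ of $I$ and all the sets $\Delta_j$ and $1-\Delta_j$ is totally bounded, and therefore compact.

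Give the affine hull of $\Delta_j$ a Euclidean structure. For each unit vector $s$ put

$$T_j(s)=\{x\in\Delta_j:\langle x-u_j,s\rangle=0\}.$$

This set depends continuously on $s$, contains $u_j$, and meets an edge of $\Delta_j$. The edges tend uniformly to $0$, since $p(\xi_j)\to0$. Thus $T_j(s)\to I$ in the Hausdorff metric, uniformly in $s$. The unit sphere has even dimension, so by the hairy ball theorem every continuous selection of $T_j$ takes the value $u_j$. For odd $j$, replace $T_j$ by $1-T_j$.

Since $K$ is convex and infinite-dimensional, we can embed the $j$-th sphere in the open set $\{x\in K:1/(j+1)<p(x)<1/j\}$. Within that set choose an open neighborhood $V_j$ of the sphere and a retraction $s_j$ of $V_j$ onto it. Let $\theta_j:K\to[0,1]$ be continuous, supported in $V_j$ and equal to $1$ on the sphere. Define

$$\Gamma(x)=\begin{cases}\theta_j(x)T_j(s_j(x))+(1-\theta_j(x))I&\text{if }x\in V_j,\\ I&\text{if }x\notin\bigcup_jV_j.\end{cases}$$

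Then $\Gamma:K\to2^K$ is Hausdorff continuous with compact convex values, so (i) holds. A continuous selection would take the value $u_j$ on the $j$-th sphere for even $j$, and the value $1-u_j$ for odd $j$. Its value at $0$ would then be both $1$ and $0$. Hence $\Gamma$ has no continuous selection.

Theorem 3.1 also removes local convexity from Himmelberg's theorem [13], and so from the Kakutani–Fan–Glicksberg theorem. For metrizable $K$ the next result is due to Cauty [4]. Dobrowolski announced a convex-valued extension by the method of [3], [9], but we know of no complete earlier proof without metrizability.

**THEOREM 3.3** *Let $K$ be a nonempty convex subset of a Hausdorff topological vector space. Let $T:K\to2^K$ have closed graph in $K\times K$ and nonempty convex values, all contained in a compact set $A\subset K$. Then $T$ has a fixed point.*

*Proof* Fix $p\in\mathcal P$, take $Q$ and $\delta$ from Theorem 3.1, and put $n=\dim Q$. The hypotheses imply that $T$ is upper semicontinuous. So each $u\in Q$ has an open neighborhood $N_u$ in $Q$ such that

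$$p(q-u)<1,\qquad d_p(y,T(u))<\delta/(n+1)\qquad\forall q\in N_u,\ y\in T(q).$$

Triangulate $Q$ so that each simplex lies in some $N_u$. Choose $g(v)\in T(v)$ at each vertex $v$, and extend $g$ affinely on each simplex. By (2), for every $q\in Q$ there is $u\in Q$ with $p(q-u)<1$ and $d_p(g(q),T(u))<\delta$. In particular, $d_p(g(q),A)<\delta$.

Apply Theorem 3.1 to $D=\operatorname{co}g(Q)$ and $h(x,q)=g(q)$. It gives $q$ with $p(g(q)-q)\le1$. Hence there are $u_p\in K$ and $y_p\in T(u_p)$ with $p(y_p-u_p)<3$. Along a subnet, $y_p$ and $u_p$ converge to the same point of $A$. This is a fixed point, since the graph of $T$ is closed. $\square$

For systems of inequalities, we obtain the theorem of Shafer and Sonnenschein [21], which was extended to locally convex spaces in [14].

**THEOREM 3.4** *Let $(K_i)_{i\in\mathcal I}$ be any family of nonempty compact convex subsets of Hausdorff topological vector spaces, and let $K=\prod_iK_i$. For each $i$ assume that:*

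*(i) $\Gamma_i:K\to2^{K_i}$ is l.s.c. with closed graph and nonempty convex values;*

*(ii) $G_i:K\to2^{K_i}$ has open graph, and $x_i\notin\operatorname{co}G_i(x)$ for all $x\in K$.*

*Then there is $\hat x\in K$ such that $\hat x_i\in\Gamma_i(\hat x)$ and $\Gamma_i(\hat x)\cap G_i(\hat x)=\emptyset$ for all $i$.*

*Proof* Suppose not. The compact set $M=\{x:x_i\in\Gamma_i(x)\ \forall i\}$ is then covered by open sets $U_1,\dots,U_r$, for which there are indices $i_l$ and sets $B_l\subset K_{i_l}$ with

$$B_l\subset G_{i_l}(x),\qquad\Gamma_{i_l}(x)\cap B_l\ne\emptyset\qquad\forall x\in U_l.$$

Choose continuous functions $\beta_l\ge0$, vanishing outside $U_l$, with $\max_l\beta_l\ge1$ on $M$. Put $J_i=\{l:i_l=i\}$ and

$$\gamma_l=\beta_l\Big/\max\Big\{1,\sum_{k\in J_i}\beta_k\Big\}\qquad(l\in J_i).$$

Let $T_i(x)$ consist of all points

$$\Big(1-\sum_{l\in J_i}\gamma_l(x)\Big)y_0+\sum_{l\in J_i}\gamma_l(x)y_l,$$

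where $y_0,y_l\in\Gamma_i(x)$, and $y_l\in\overline{\operatorname{co}}\,B_l$ whenever $\gamma_l(x)>0$. The set $T_i(x)$ is a nonempty convex subset of $\Gamma_i(x)$. The admissible tuples $(x,y_0,(y_l))$ form a compact set, so $T_i$ has closed graph. By Theorem 3.3, $\prod_iT_i$ has a fixed point $\bar x$, and $\bar x\in M$.

For some $i$ we have $\sum_{l\in J_i}\gamma_l(\bar x)=1$. Let $J=\{l\in J_i:\gamma_l(\bar x)>0\}$ and $B=\operatorname{co}\bigcup_{l\in J}B_l$. Then $\bar x_i\in\overline B$, and $\bar x$ lies in the open set $\bigcap_{l\in J}U_l$. Changing the $i$-th coordinate of $\bar x$ slightly, we get a point $x$ in that open set with $x_i\in B$. But $B\subset\operatorname{co}G_i(x)$, which contradicts (ii). $\square$

We conclude by comparing Theorem 3.2 with Theorem 3.3 of [17]. The normed space is replaced by an arbitrary Hausdorff topological vector space, and $K$ need not be closed. Hausdorff upper semicontinuity with closed values, assumed in [17], implies our closed graph condition. The coercivity condition of [17], with its constant $\gamma>0$, implies (viii) with $O=\{x\in K:d(x,\Gamma(x))<\gamma\}$; this set is open by lower semicontinuity.

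Condition (vi) is the only stronger hypothesis. In [17] concavity is stated on $\Gamma(x)$, although the proof there also applies it on enlargements of $\Gamma(x)$.

Finally, we have kept the assumption of [17] that $K_1$ is finite-dimensional. It is what makes Proposition 2.1 available for the map $g$ in (14). We do not know whether Theorem 3.2 remains true when $K_1$ is an arbitrary compact convex set.
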